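# The price of overlapping aggregation: Sharp bounds for linear forecasts from a finite demand history

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand over a lead time of $m\ge2$ periods is often forecast from overlapping $m$-period totals. These totals do not determine a finite demand history, so some information is lost. We find the exact worst-case cost in two settings, for unbiased linear forecasts judged by mean squared error (MSE). First, let demand be any process with stationary differences. Every fixed-weight forecast from the original series can be converted into a forecast from overlapping totals that uses $r$ extra lead times of history and multiplies the MSE by at most $\sec^{2r+2}(\pi/(2r+2))$. The conversion needs no demand model. When the original history has at least $m+2$ periods, this factor is the best possible, and no finite factor exists with less than one extra lead time. Second, let demand be any mixture of white noise, positively autocorrelated AR(1) components and a random walk, with known covariances and unknown level. Then the overlapping totals of $n$ lead times give an MSE at most $1+1/n$ times that of the best linear forecast from the infinite non-aggregated past. This factor is also sharp, and access to the $n$ lead times of original data would not improve it.

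**Keywords:** Temporal Aggregation; Overlapping Totals; Finite Demand History; Linear Prediction; Worst-Case Analysis

## 1. Introduction

Stock control requires forecasts of total demand over a lead time of $m$ periods. One may produce them from the original series, which is the non-aggregation (NA) approach, or first add the observations into totals of $m$ periods. Non-overlapping aggregation (NOA) keeps consecutive disjoint totals. Overlapping aggregation (OA) keeps every total of $m$ adjacent periods.

Rostami-Tabar, Babai and Syntetos (2021) compared these approaches for a history of $N$ periods, assuming ARMA(1,1) demand and single exponential smoothing (SES). They derived MSE formulae and ranked the approaches numerically. Their study raises two questions that do not depend on SES or on the ARMA(1,1) model.

The first is how much information OA destroys. They regard the loss as negligible because $N-m+1$ totals remain out of $N$ observations. However, the totals are blind to every pattern of period $m$ that sums to zero, and a count does not show how much this matters for forecasting. The second is how much history is worth keeping. Their numerical results suggest a cut-off, whose location they leave open.

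We answer these questions by comparing the best linear forecasts that each data set allows. We make three contributions.

1) For arbitrary demand with stationary differences, we find the exact worst-case trade-off between extra history and the accuracy lost through OA (Theorem 1). With $r$ extra lead times, the MSE need grow by no more than
$$\kappa_r=\left(\cos\frac{\pi}{2r+2}\right)^{-(2r+2)}=1+\frac{\pi^2}{4r}+O(r^{-2}). \tag{1}$$
No smaller factor is valid for any $m\ge2$ and $N\ge m+2$.

2) For completely monotone demand, a class that includes short-memory, long-memory and integrated processes, we prove that $n$ lead times of overlapping totals come within a factor $1+1/n$ of the infinite original history (Theorem 2). The worst case is exactly the same with and without aggregation.

3) For stationary invertible ARMA demand, we find the leading term of the loss in long histories (Proposition 1).

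All forecasts are linear and unbiased for an unknown constant level, and the aggregation level equals the horizon. The conversion in Theorem 1 needs no model. The weights in the other two results depend on the covariances of demand, which we treat as known.

Section 2 reviews earlier work. Section 3 gives the assumptions and results, Section 4 discusses them, and Section 5 concludes. Supporting proofs are in the appendices.

## 2. Research background

The classical theory concerns NOA and an infinite history. Amemiya and Wu (1972) and Tiao (1972) showed that forecasts from non-overlapping totals can be much less efficient than forecasts from the original series; see also Lütkepohl (1987) and, recently, Lee and Snudden (2026). Grigoryeva and Ortega (2012) account for finite samples and estimated parameters. In supply chain forecasting, Nikolopoulos et al. (2011) reported empirical gains from NOA, and Rostami-Tabar et al. (2013) analysed such gains for SES.

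Less is known about OA. Boylan and Babai (2016) compared overlapping and non-overlapping blocks for independent demand. Rostami-Tabar et al. (2021), the closest work to ours, allowed autocorrelation but fixed the forecasting method. We know of no earlier sharp bound on the forecast loss from OA that holds uniformly over a nonparametric class of processes.

Prediction from a finite past has its own literature, surveyed by Babayan and Ginovyan (2022). It mainly gives asymptotic rates for the one-step error of a fixed process. For long memory, see Inoue (2000), Inoue and Kasahara (2006) and Chigansky and Kleptsyna (2025). Our two theorems instead hold at finite history lengths and concern a forecaster who sees only totals.

We borrow several tools. Lemma 1 is the solution by Lachance, Saff and Varga (1979) of an extremal problem of Halász. Lemma 2 is a factorisation of a kind known in the theory of reflection positive processes (see Inoue, 2000). We include proofs of both. Averaging the partial sums of a reciprocal power series is a standard device (see Bénéteau et al., 2015). The comparison in Lemma 3(ii) was suggested by the monotonicity properties of renewal processes in Brown (1980).

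## 3. Forecast accuracy of overlapping aggregation with a finite history

Fix $m\ge2$. We assume that the differences $d_t-d_{t-1}$ of demand are weakly stationary. This allows stationary demand, a stochastic trend and a drift. Having observed $d_{t-1},\dots,d_{t-N}$, we forecast
$$D_t=d_t+d_{t+1}+\dots+d_{t+m-1}.$$
An *NA forecast* and an *OA forecast* with history $N$ have the respective forms
$$f_t=\sum_{k=1}^{N}\alpha_kd_{t-k},\quad \sum_k\alpha_k=m,\qquad\qquad F_t=\sum_{k=m}^{N}\beta_kD_{t-k},\quad\sum_k\beta_k=1. \tag{2}$$
The weights are real and do not depend on $t$. The constraints make the forecasts unbiased for a constant level. The SES forecasts of Rostami-Tabar et al. (2021) are of these forms.

Let $MSE_{NA}(N)$ and $MSE_{OA}(N)$ be the smallest MSEs over all weights in (2). Our benchmark is
$$V=\lim_{N\to\infty}MSE_{NA}(N).$$
Every OA forecast is an NA forecast, so $V\le MSE_{NA}(N)\le MSE_{OA}(N)$.

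Put $S(z)=1+z+\dots+z^{m-1}$. The error of an NA forecast is $e(B)d_{t+m-1}$, where $B$ is the backshift operator and $e(z)=S(z)-z^{m-1}\sum_k\alpha_kz^k$. Thus NA forecasts correspond to the set of real polynomials
$$\mathcal N_N=\{e:\ \deg e\le N+m-1,\ \ e\equiv S \ (\mathrm{mod}\ z^m),\ \ e(1)=0\}.$$
An OA forecast has $e(z)=S(z)(1-\sum_k\beta_kz^k)$. Since $(1-z)S(z)=1-z^m$, OA forecasts correspond to
$$\mathcal O_N=\{e\in\mathcal N_N:\ 1-z^m\text{ divides }e\}.$$

We write $MSE(e)$ for the MSE of the forecast given by $e$. For a power series $g$, we write $g_k$ for its coefficients and $[g]_L=\sum_{k<L}g_kz^k$. Inner products and norms are those of the coefficient sequences in $\ell^2$.

### 3.1. Forecast accuracy for arbitrary demand

The following lemma is proved in Appendix A, where $H_r$ is given explicitly.

**Lemma 1** (Lachance, Saff and Varga, 1979). *Among polynomials $H$ of degree at most $r\ge1$ with $H(0)=1$ and $H(1)=0$, the least value of $\max_{|w|=1}|H(w)|^2$ is $\kappa_r$. It is attained by a real polynomial $H_r(w)=1-\sum_{j=1}^rh_jw^j$.*

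Given an NA forecast $f_t$, we correct it by its own errors in the last $r$ lead times:
$$F_t=f_t+\sum_{j=1}^rh_j\,(D_{t-jm}-f_{t-jm}). \tag{3}$$
The corrected forecast turns out to depend on the data only through the overlapping totals.

**Theorem 1.** *Let $m\ge2$ and $r\ge1$.*

*(a) If $f_t$ is an NA forecast with history $N\ge1$, then (3) is an OA forecast with history $N+rm$. For every real demand sequence and every $T\ge1$,*
$$\sum_{t=1}^T(D_t-F_t)^2\le\kappa_r\sum_{t=1-rm}^T(D_t-f_t)^2. \tag{4}$$
*For every process with weakly stationary differences, the MSE of $F_t$ is at most $\kappa_r$ times that of $f_t$. In particular,*
$$MSE_{OA}(N+rm)\le\kappa_r\,MSE_{NA}(N).$$

*(b) For every $N\ge m+2$,*
$$\sup\frac{MSE_{OA}(N+rm)}{MSE_{NA}(N)}=\kappa_r,\qquad \sup\frac{MSE_{OA}(N+s)}{MSE_{NA}(N)}=\infty\quad(0\le s<m),$$
*where the suprema are over stationary Gaussian processes with $V>0$.*

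*Proof of (a).* If $f_t$ has error polynomial $e$, then $F_t$ has error polynomial $e(z)H_r(z^m)$. This belongs to $\mathcal O_{N+rm}$ because $H_r(0)=1$ and $H_r(1)=0$.

Set the errors of $f_t$ to zero outside $1-rm\le t\le T$ and apply $H_r(B^m)$. The result agrees with the errors of $F_t$ for $1\le t\le T$, so Parseval's identity gives (4). When the differences are weakly stationary, the MSEs do not depend on $t$. Take expectations in (4), divide by $T$ and let $T\to\infty$. ∎

Part (b) is proved in Appendix B. It shows that a forecaster who knows the process and optimises all the OA weights has no better guarantee than the fixed correction (3).

### 3.2. Forecast accuracy for completely monotone demand

We call demand *completely monotone* if its differences have mean zero and
$$\tfrac12E(d_{t+k}-d_t)^2=\int_{[0,1]}(1+\phi+\dots+\phi^{k-1})\,d\Lambda(\phi),\qquad k\ge1, \tag{5}$$
for a finite non-zero positive measure $\Lambda$. An atom at $0$ represents white noise, an atom at $\phi\in(0,1)$ an AR(1) component, and an atom at $1$ a random walk. The class contains:

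- the ARMA(1,1) process $d_t=C+\phi d_{t-1}+\epsilon_t-\theta\epsilon_{t-1}$ with $0\le\theta\le\phi<1$;
- the ARIMA(0,1,1) process with $0\le\theta<1$ and no drift, for which SES is optimal;
- stationary integer-valued AR(1) processes with finite variance;
- fractionally integrated noise of order between $0$ and $1/2$;
- all finite sums of uncorrelated members of the class.

**Theorem 2.** *For completely monotone demand, every $m\ge2$ and every $n\ge1$,*
$$MSE_{OA}(nm)\le\left(1+\frac1n\right)V. \tag{6}$$
*Equality holds if and only if $\Lambda$ is concentrated at $0$, which is the case of white noise. In that case $MSE_{NA}(nm)=(1+1/n)V$ as well. Hence, over this class,*
$$\max\frac{MSE_{OA}(nm)}{V}=\max\frac{MSE_{NA}(nm)}{V}=1+\frac1n .$$

The proof constructs $n$ forecasts and averages them. It rests on three lemmas, proved in Appendices C, D and E.

**Lemma 2.** *For completely monotone demand there are $\sigma>0$ and probability measures $\mu,\nu$ on $[0,1]$ such that, for $|z|<1$,*
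$$\psi(z)=\int\frac{d\mu(\phi)}{1-\phi z}\quad\text{satisfies}\quad\frac1{\psi(z)}=(1-z)\int\frac{d\nu(\theta)}{1-\theta z}, \tag{7}$$
*and $MSE(e)=\sigma^2\|e\psi\|^2$ for all $N$ and all $e\in\mathcal N_N$.*

In particular $1=\psi_0\ge\psi_1\ge\dots\ge0$. Define
$$\Psi=[S\psi]_m,\qquad\Psi_k=\psi_0+\dots+\psi_k\quad(k<m),\qquad M=\Psi_{m-1}. \tag{8}$$
For every $e\in\mathcal N_N$ the series $e\psi$ begins with $\Psi$. Hence $V\ge\sigma^2\|\Psi\|^2$.

Let $\Psi^*=\Psi/(1-z^m)$, whose coefficients repeat those of $\Psi$ periodically, and put $U=\Psi^*/\psi$. For $j\ge1$ define series $c^{(j)}$ and $x^{(j)}$ by
$$\psi\,[U]_{jm}=[\Psi^*]_{jm}+z^{jm}c^{(j)},\qquad x^{(j)}=\Psi-(1-z^m)c^{(j)}. \tag{9}$$

**Lemma 3.** *(i) There is a polynomial $\lambda_j$, vanishing at $0$ and non-decreasing on $[0,1]$, such that*
$$c^{(j)}_k=\int\lambda_j(\phi)\phi^k\,d\mu(\phi)\quad(k\ge0),\qquad\int\frac{\lambda_j(\phi)}{\phi}\,d\mu(\phi)=M.$$
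*Here $\lambda_j(\phi)/\phi$ is read as a polynomial.*

*(ii) If $i<j$, then $c^{(i)}_k\le c^{(j)}_k$ for all $k$.*

By (i), the coefficients of $c^{(j)}$ are non-negative and non-increasing. Those of $x^{(j)}$ are therefore absolutely summable.

**Lemma 4.** *For all $j\ge1$ and $l\ge0$,*
$$\|x^{(j)}\|^2+2\sum_{u=1}^{l}\langle x^{(j)},z^{um}x^{(j)}\rangle\le\|\Psi\|^2. \tag{10}$$
*For $l=0$ the inequality is strict unless $c^{(j)}=0$.*

*Proof of Theorem 2.* Since $U\equiv S \pmod{z^m}$, the polynomial $e_j=(1-z^m)[U]_{jm}$ belongs to $\mathcal O_{jm}$. The average of $e_1,\dots,e_n$ is
$$\bar e(z)=(1-z^m)\sum_{k<nm}\left(1-\frac{\lfloor k/m\rfloor}{n}\right)U_kz^k\ \in\ \mathcal O_{nm}. \tag{11}$$
By (9), $e_j\psi=\Psi-z^{jm}x^{(j)}$. Therefore
$$MSE(\bar e)=\sigma^2\|\Psi\|^2+\frac{\sigma^2}{n^2}\Big\|\sum_{j=1}^nz^{jm}x^{(j)}\Big\|^2. \tag{12}$$

The terms of the last sum are not orthogonal in general. We show that each cross term can only increase when the later series is replaced by a copy of the earlier one. Let $i<j$ and $l=j-i$, and put
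$$g_k=x^{(i)}_{k+lm}=\int\lambda_i(\phi)\,\phi^{k+(l-1)m}(1-\phi^m)\,d\mu(\phi).$$
This sequence is summable, non-negative and non-increasing. By Lemma 3(ii),
$$\langle x^{(i)},z^{lm}(x^{(j)}-x^{(i)})\rangle=-\sum_{k\ge0}\big(c^{(j)}_k-c^{(i)}_k\big)(g_k-g_{k+m})\le0.$$
Expanding the square and applying Lemma 4 now gives
$$\Big\|\sum_{j=1}^nz^{jm}x^{(j)}\Big\|^2\le\sum_{i=1}^n\Big(\|x^{(i)}\|^2+2\sum_{u=1}^{n-i}\langle x^{(i)},z^{um}x^{(i)}\rangle\Big)\le n\|\Psi\|^2. \tag{13}$$
By (12), $MSE_{OA}(nm)\le(1+1/n)\sigma^2\|\Psi\|^2$. Letting $n\to\infty$ shows that $V=\sigma^2\|\Psi\|^2$, and (6) follows.

If (6) is an equality, the term $i=n$ in (13) forces $c^{(n)}=0$. Then $c^{(1)}=0$ by Lemma 3. Since $c^{(1)}_0=\psi_1+\dots+\psi_m$, we get $\psi=1$, which is the case of white noise. Conversely, for white noise $V=m\sigma^2$, and an NA forecast with history $nm$ has MSE
$$\sigma^2\Big(m+\sum_k\alpha_k^2\Big)\ge\sigma^2\Big(m+\frac{m^2}{nm}\Big)=\Big(1+\frac1n\Big)V.\qquad∎$$

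### 3.3. Forecast accuracy for long histories

The next result allows autocorrelations of any sign. Its proof, in Appendix F, is in the spirit of classical regression asymptotics (Grenander and Rosenblatt, 1957).

**Proposition 1.** *Let demand be a stationary ARMA process whose autoregressive and moving average polynomials have no zeros in $|z|\le1$. Let $\psi$ be its transfer function, with $\psi_0=1$, and let $\sigma^2$ be its innovation variance. Define $\Psi$ by (8). Then $V=\sigma^2\|\Psi\|^2$ and, as $N\to\infty$,*
$$MSE_{OA}(N)=\Big(1+\frac mN\Big)V+o\Big(\frac1N\Big),\qquad MSE_{NA}(N)=V+\frac{\sigma^2\Psi(1)^2}{N}+o\Big(\frac1N\Big).$$

The leading relative excess under OA is thus the same for all these processes. In particular, the term $1/n$ in (6) is asymptotically exact for each of them that is completely monotone.

## 4. Numerical illustration and discussion

Table 1 lists the two sharp factors. The first compares OA, given $r$ extra lead times, with NA on the shorter history. The second compares OA, given $n$ lead times in all, with NA on an infinite history.

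**Table 1: Worst-case MSE ratios**

| $r$ or $n$ | 1 | 2 | 3 | 5 | 10 | 25 | 50 |
|---|---|---|---|---|---|---|---|
| Any demand with stationary differences: $\kappa_r$ | 4 | 2.370 | 1.884 | 1.516 | 1.252 | 1.100 | 1.050 |
| Completely monotone demand: $1+1/n$ | 2 | 1.500 | 1.333 | 1.200 | 1.100 | 1.040 | 1.020 |

Both factors tend to one. No such guarantee holds for NOA, as a classical example shows (Working, 1960; Tiao, 1972). For a random walk with unit innovation variance, $V=m(m+1)(2m+1)/6$. The differences of its non-overlapping totals form an MA(1) process with variance $m(2m^2+1)/3$ and lag-one covariance $m(m^2-1)/6$. Their innovation variance is
$$\frac m4\left(m+\sqrt{(m^2+2)/3}\right)^2,$$
which is about $1.66V$ when $m=12$. By Theorem 2, two years of overlapping annual totals achieve at most $1.5V$. They therefore beat an infinite history of non-overlapping annual totals.

Theorem 2 fails if autocorrelations are merely assumed non-negative, non-increasing and convex. Take $d_t=\epsilon_t+\dots+\epsilon_{t-L+1}$ with $L\ge N+m$ and unit-variance white noise $\epsilon_t$. Its autocorrelation at lag $k$ is $\max(1-k/L,0)$, and $V=\sum_{k=1}^mk^2$. The differences that enter a forecast error are uncorrelated and have variance $2$. Hence $MSE_{NA}(N)=2V$, however large $N$ is.

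Proposition 1 also separates the effect of the data from that of the method. For ARMA(1,1) demand and $m=2$ it gives
$$\frac{MSE_{OA}(N)}{MSE_{NA}(N)}=1+\frac1N\cdot\frac{(\phi-\theta)^2}{1+(1+\phi-\theta)^2}+o\Big(\frac1N\Big).$$
The loss is about $0.15/N$ when $\phi-\theta=0.8$ and about $0.62/N$ when $\phi-\theta=-0.8$. With SES, Rostami-Tabar et al. (2021) found that OA helps under negative autocorrelation and hurts under positive autocorrelation. The information lost in our example is ordered the other way. Their ranking thus reflects the weights that SES imposes.

### 4.1. Operational rules

The theorems give three rules for the forecasts in (2).

- **Without a demand model**, use the correction (3). For $r=2$ its weights are $(2/3,1/3)$, and for $r=3$ they are approximately $(0.515,0.314,0.172)$. For small $\varepsilon$, about $\pi^2/(4\varepsilon)$ extra lead times limit the relative increase in MSE to $\varepsilon$.
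- **For completely monotone demand with known covariances**, keep $\lceil1/\varepsilon\rceil$ lead times of overlapping totals and use (11). The MSE is then at most $(1+\varepsilon)V$. No smaller whole number of lead times gives this guarantee, even without aggregation.
- **Under additive seasonality of period $m$**, the same history suffices. Every $e\in\mathcal O_N$ annihilates sequences of period $m$. So (6) still holds when an arbitrary unknown fixed seasonal pattern is added to completely monotone demand, with $V$ the error of a forecaster who knows that pattern.

## 5. Implications, conclusion and further research

Whether the loss from overlapping aggregation is negligible depends on what is known about demand. For arbitrary stationary demand and a common history of at least $m+2$ periods, the relative loss can be unbounded. Extra history removes it at the exact worst-case rate (1). For completely monotone demand and a whole number of lead times, aggregation does not change the worst-case distance from the infinite-history forecast. The cut-off in history length then depends only on the horizon and the accuracy required.

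Three questions remain open.

- Theorem 2 treats covariances as known, and both theorems concern linear forecasts. The effects of estimation and of nonlinear methods are not covered.
- If $m$ does not divide $N>m$, white noise and Theorem 2 place the worst value of $MSE_{OA}(N)/V$ over completely monotone demand between $1+m/N$ and $1+1/\lfloor N/m\rfloor$. We have not determined it exactly.
- Theorem 2 implies $MSE_{OA}(nm)/MSE_{NA}(nm)\le1+1/n$ on that class. We do not claim that this consequence is sharp.

## Appendix A: The extremal polynomial (Lemma 1)

Put $q=r+1$ and $\xi=\cos(\pi/(2q))$, so that $\kappa_r=\xi^{-2q}$. Let $T_q$ be the Chebyshev polynomial of degree $q$ and put $\tau(\omega)=T_q(\xi\cos(\omega/2))$. Then
$$Q(w)=2\xi^{-q}e^{iq\omega/2}\tau(\omega),\qquad w=e^{i\omega},$$
is a real polynomial of degree $q$ in $w$ with $Q(0)=1$. Define
$$H_r(w)=Q(w)-\frac{wQ'(w)}q=\xi^{-q}e^{iq\omega/2}\Big(\tau(\omega)+\frac{2i}q\tau'(\omega)\Big).$$
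It has degree at most $r$ and $H_r(0)=1$. Also $H_r(1)=0$, since $\tau(0)=\tau'(0)=0$.

Write $\xi\cos(\omega/2)=\cos y$ with $0<y<\pi$. Then $\tau=\cos qy$ and $|dy/d\omega|\le1/2$. Hence $\tau^2+(2\tau'/q)^2\le1$, which gives $|H_r|\le\xi^{-q}$ on the unit circle.

Suppose an admissible $H=\sum_{j\le r}a_jw^j$ had $|H|<\xi^{-q}$ on the circle. Replacing its coefficients by their real parts preserves this bound and the constraints, so we may take $H$ real. With $x=\cos(\omega/2)$,
$$p(x)=\operatorname{Re}\big(e^{-iq\omega/2}H(e^{i\omega})\big)=\sum_{j=0}^ra_jT_{|q-2j|}(x)$$
has the same leading term as $T_q$. It vanishes at $\pm1$ and satisfies $|p|<\xi^{-q}$ on $[-1,1]$.

The polynomial $\xi^{-q}T_q(\xi x)$ has this leading term too, and also vanishes at $\pm1$. It takes the values $\pm\xi^{-q}$ alternately at the $q-1$ points $\cos(k\pi/q)/\xi\in(-1,1)$, $1\le k<q$. Its difference from $p$ is therefore non-zero, has degree below $q$, and has at least $(q-2)+2=q$ zeros. This is impossible. ∎

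## Appendix B: Worst-case demand (Theorem 1(b))

Let $\zeta=e^{2\pi i/m}$ and $N\ge m+2$.

*Step 1: a special NA forecast.* We choose $e\in\mathcal N_N$ of degree exactly $N+m-1$, with all its zeros on the unit circle and with $e(\zeta)\ne0$.

If $m\ge3$ or $N$ is even, write $N+m=L_1+L_2$, where $L_1,L_2>m$ and neither is divisible by $m$. One may take $L_1=m+2$ if $m$ divides $N-1$, and $L_1=m+1$ otherwise. Put
$$e(z)=\frac{(1-z^{L_1})(1-z^{L_2})}{1-z}.$$
If $m=2$ and $N\ge5$ is odd, put
$$e(z)=(1-z)^2\big(1+\tfrac32z+z^2\big)^2(1+z^2)^{(N-5)/2}.$$
In both cases $e$ has the stated properties.

*Step 2: a least favourable process.* Fix an integer $s\ge0$. For $\delta>0$ let
$$A_\delta=\min_{u\in\mathcal O_{N+s}}\ \max_{|z|=1}\frac{|u(z)|^2}{|e(z)|^2+\delta}.$$
The inner maximum equals the maximum of $\int|u|^2/(|e|^2+\delta)\,d\rho$ over probability measures $\rho$ on the circle. This integral is convex and continuous in $u$. It is linear and weakly continuous in $\rho$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), there is a $\rho$ for which the integral is at least $A_\delta$ for every $u\in\mathcal O_{N+s}$. As the polynomials are real, we may take $\rho$ invariant under conjugation.

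Take a stationary Gaussian process with spectral measure $d\rho/(|e|^2+\delta)$, and add independent Gaussian white noise of variance $\varepsilon>0$. Then $V>0$ and
$$MSE_{OA}(N+s)\ge A_\delta,\qquad MSE_{NA}(N)\le MSE(e)\le1+\varepsilon\|e\|^2.$$
So the supremum of $MSE_{OA}(N+s)/MSE_{NA}(N)$ is at least $A=\sup_{\delta>0}A_\delta$.

*Step 3: a lower bound for $A$.* Suppose $A<\infty$. As $\delta\to0$ the minimising polynomials stay bounded on the circle. A subsequence converges to some $u\in\mathcal O_{N+s}$ with $|u|^2\le A|e|^2$ there. All zeros of $e$ lie on the circle, so this inequality forces $e$ to divide $u$. The polynomial $H=u/e$ satisfies
$$\deg H\le s,\qquad H\equiv1\ (\mathrm{mod}\ z^m),\qquad H(\zeta)=0,\qquad\max_{|z|=1}|H|^2\le A.$$
If $s<m$, the first three properties are contradictory. Hence $A=\infty$ in that case.

Now let $s=rm$. On the circle, define the shifted Fejér kernel $K(z)=|S(z/\zeta)|^2/m$. It is non-negative, has constant term $1$, and involves only powers $z^k$ with $|k|<m$. It vanishes at every $m$-th root of unity other than $\zeta$. Define $P$ by
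$$P(z^m)=\frac1m\sum_{l=0}^{m-1}H(\zeta^lz)K(\zeta^lz).$$
The averaging keeps just those powers in $HK$ whose exponents are multiples of $m$. All exponents in $HK$ lie strictly between $-m$ and $(r+1)m$, so $P$ is a polynomial of degree at most $r$.

We have $P(0)=1$ because $H\equiv1\pmod{z^m}$. We have $P(1)=0$ because $HK$ vanishes at all $m$-th roots of unity. Finally, $\frac1m\sum_lK(\zeta^lz)=1$, so $|P|^2\le A$ on the circle. Lemma 1 gives $A\ge\kappa_r$. Part (a) supplies the matching upper bound on the supremum. ∎

## Appendix C: Factorisation of completely monotone demand (Lemma 2)

By (5), the differences of demand have the following spectral density with respect to $d\omega/2\pi$:
$$g(z)=\int\frac{(1+\phi)|1-z|^2}{|1-\phi z|^2}\,d\Lambda(\phi),\qquad z=e^{i\omega}\ne1. \tag{C1}$$

First let $\Lambda$ have finitely many atoms $0<\phi_1<\dots<\phi_p<1$. With $y=|1-z|^2$, we have $|1-\phi z|^2=\phi\,(y+(1-\phi)^2/\phi)$. So $g/y$ is a proper rational function of $y$ with $p$ simple poles and positive residues. It has one zero between each pair of adjacent poles, and no others. Hence $g=\sigma^2|(1-z)\psi|^2$, where
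$$\psi(z)=\frac{\prod_{i<p}(1-\theta_iz)}{\prod_{i\le p}(1-\phi_iz)},\qquad\phi_i<\theta_i<\phi_{i+1}.$$

Whenever $0\le t_0<u_1<t_1<\dots<u_q<t_q\le1$, partial fractions give
$$\frac{\prod_j(1-u_jz)}{\prod_i(1-t_iz)}=\sum_i\frac{\pi_i}{1-t_iz},\qquad\pi_i=\frac{\prod_j(t_i-u_j)}{\prod_{j\ne i}(t_i-t_j)}>0,\qquad\sum_i\pi_i=1.$$
Apply this to $\psi$. Then apply it to $1/((1-z)\psi)$, with $(t_i)=(0,\theta_1,\dots,\theta_{p-1},1)$ and $(u_j)=(\phi_j)$. This proves (7).

Approximate a general $\Lambda$ weakly by measures of this kind with the same mass. The integrand in (C1) is continuous in $\phi$ and lies between $|1-z|^2/2$ and $4$. By dominated convergence, the logarithms of the approximating densities converge to $\log g$ in $L^1$. Their outer factors $\sigma(1-z)\psi$ therefore converge, inside the unit disc, to the outer factor of $g$.

Along a subsequence, the corresponding measures $\mu$ and $\nu$ converge weakly. So the outer factor of $g$ is again $\sigma(1-z)\psi$, with $\sigma>0$ and $\psi$ as in (7). Finally, Parseval's identity gives
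$$MSE(e)=\int\left|\frac{e(z)}{1-z}\right|^2g(z)\,\frac{d\omega}{2\pi}=\sigma^2\|e\psi\|^2.\qquad∎$$

## Appendix D: Properties of the truncation errors (Lemma 3)

*Part (i).* Put $L=jm$ and $\lambda_j(\phi)=\sum_{i=1}^LU_{L-i}\phi^i$. By (9) and (7),
$$c^{(j)}_k=\sum_{i=1}^LU_{L-i}\psi_{k+i}=\int\lambda_j(\phi)\phi^k\,d\mu,\qquad\int\frac{\lambda_j(\phi)}\phi\,d\mu=(U\psi)_{L-1}=M.$$
It remains to prove that $\lambda_j$ is non-decreasing. Its coefficients may be negative, so we use another representation.

Let $\Delta=(1-z)\Psi^*$. By (7), $U_k=\sum_{i\le k}\Delta_i\int\theta^{k-i}d\nu(\theta)$. Define
$$w(\phi)=(1-\phi)\sum_{i=0}^{L-1}\Psi^*_{L-1-i}\phi^i=M-\sum_{i=1}^L\Delta_{L-i}\phi^i.$$
Expanding each $(\phi^i-\theta^i)/(\phi-\theta)$ shows that
$$\lambda_j(\phi)=\int\phi\,\frac{w(\theta)-w(\phi)}{\phi-\theta}\,d\nu(\theta), \tag{D1}$$
where the integrand is a polynomial in $(\phi,\theta)$.

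For distinct $\phi,\theta\in(0,1)$, the integrand is $1/\theta$ times the slope of the chord of $y\mapsto w(1/y)$ between $1/\phi$ and $1/\theta$. If this function is concave on $(1,\infty)$, the integrand is non-decreasing in $\phi$. By continuity the same then holds on $[0,1]^2$, and (i) follows. Since the logarithm is concave, it suffices to show that $s\mapsto w(e^{-s})$ is non-decreasing and concave for $s>0$.

Let $J$ take values $k\in\{0,\dots,m-1\}$ with probabilities proportional to $e^{sk}$. Let $\bar J$ be its mean and $v>0$ its standard deviation. By the periodicity of $\Psi^*$,
$$w(e^{-s})=(1-e^{-Ls})A(s),\qquad A(s)=E\,\Psi_J.$$
Differentiation gives
$$A'=E[\Psi_J(J-\bar J)],\qquad A''=E\big[\Psi_J\big((J-\bar J)^2-v^2\big)\big].$$
The sequence $\Psi_k$ is positive and non-decreasing, and $\bar J\ge(m-1)/2$. Hence
$$0\le A'\le\tfrac12(m-1)A. \tag{D2}$$

We next show that $A''\le0$. The increments $\psi_k$ of $\Psi_k$ are non-increasing, so $k\mapsto\Psi_k$ extends to a non-decreasing concave function on the real line. Let $\ell$ be the affine function agreeing with it at $\bar J\pm v$, and let $b\ge0$ be the slope of $\ell$. By concavity,
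$$(\Psi_J-\ell(J))\big((J-\bar J)^2-v^2\big)\le0.$$
Thus $A''\le b\,E(J-\bar J)^3$. Differentiating $\log\sum_{k<m}e^{sk}$ three times gives
$$E(J-\bar J)^3=\frac2{s^3}\big(Y(ms/2)-Y(s/2)\big),\qquad Y(y)=\frac{y^3\cosh y}{\sinh^3y}.$$
With $u=2y>0$, the derivative $Y'(y)$ has the sign of
$$3\sinh u-u(2+\cosh u)=\sum_{k\ge2}\frac{(2-2k)u^{2k+1}}{(2k+1)!}<0.$$
Hence $E(J-\bar J)^3\le0$ and $A''\le0$.

By (D2), $w(e^{-s})$ is non-decreasing. Since $L\ge m$, its second derivative satisfies
$$(1-e^{-Ls})A''+Le^{-Ls}(2A'-LA)\le0.$$
This proves (i).

*Part (ii).* By (7), $1/\psi=1-\sum_{l\ge1}a_lz^l$, where $a_l=\int\theta^{l-1}(1-\theta)\,d\nu\ge0$.

For every integer $k$, let $y^{(j)}_k$ be the coefficient of $z^{jm+k}$ in $\psi[U]_{jm}$. It equals $0$ for $k<-jm$, equals $\Psi_{k\bmod m}$ for $-jm\le k<0$, and equals $c^{(j)}_k$ for $k\ge0$. Thus $y^{(j)}_k$ is non-decreasing in $j$ when $k<0$. Because $[U]_{jm}$ has degree below $jm$,
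$$y^{(j)}_k=\sum_{l\ge1}a_l\,y^{(j)}_{k-l},\qquad k\ge0.$$
Induction on $k$ proves (ii). ∎

## Appendix E: Autocovariances of the truncation errors (Lemma 4)

Fix $j$ and $l$, and drop the index $j$. Put
$$C_k=\sum_{i=0}^{m-1}c_{k+lm+i},\qquad c_\infty=\lim_kc_k,\qquad C_\infty=mc_\infty,\qquad R(u)=\langle x,z^{um}x\rangle.$$

*Step 1: an identity.* For $0\le k<m$, the coefficients of $x$ with index congruent to $k$ modulo $m$ sum to $\Psi_k-c_\infty$. By absolute summability,
$$R(0)+2\sum_{u\ge1}R(u)=\sum_{k<m}(\Psi_k-c_\infty)^2.$$
Also $\sum_{u>l}x_{k+um}=c_{k+lm}-c_\infty$ for all $k\ge0$. Summation by parts gives
$$\sum_{u>l}R(u)=\sum_{k\ge0}x_k(c_{k+lm}-c_\infty)=\sum_{k<m}\Psi_k(c_{k+lm}-c_\infty)-\sum_{k\ge0}c_k(C_k-C_{k+1}).$$
The left side of (10) therefore equals $\|\Psi\|^2+I_1-I_2$, where
$$I_1=2\sum_{k\ge0}c_k(C_k-C_{k+1})+c_\infty C_\infty,\qquad I_2=2\sum_{k<m}\Psi_kc_{k+lm}.$$
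We prove that $I_1\le MC_0\le I_2$. If $C_0=0$, all three quantities vanish, so assume $C_0>0$.

*Step 2: $I_1\le MC_0$.* By Lemma 3, $\lambda(\phi)\,d\mu(\phi)/(M\phi)$ is a probability measure. Writing $E$ for expectation under it,
$$c_k=M\,E[\phi^{k+1}],\qquad C_k=M\,E[\phi^{k+lm+1}S(\phi)].$$
Two non-decreasing functions of $\phi$ have non-negative covariance, so $c_kC_0\le MC_{k+1}$. In the limit, $c_\infty C_0\le MC_\infty$. Since $C_k$ is non-increasing,
$$C_0I_1\le M\Big(2\sum_kC_{k+1}(C_k-C_{k+1})+C_\infty^2\Big)=M\Big(C_0^2-\sum_k(C_k-C_{k+1})^2\Big). \tag{E1}$$

*Step 3: $MC_0\le I_2$.* Put $\Gamma(\phi)=\sum_{k<m}(2\Psi_k-M)\phi^k$ and $h(\phi)=\lambda(\phi)\phi^{lm}$. Then $I_2-MC_0=\int\Gamma h\,d\mu$.

The coefficients of $\Gamma$ are non-decreasing in $k$, and the last is positive. If $k_0$ indexes the first non-negative one, then $\Gamma(\phi)/\phi^{k_0}$ is non-decreasing on $(0,1]$. Hence there is $\phi_0\in[0,1]$ with $\Gamma\le0$ on $[0,\phi_0)$ and $\Gamma\ge0$ on $(\phi_0,1]$. By Lemma 3, $h$ is non-negative and non-decreasing, so
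$$\int\Gamma h\,d\mu\ge h(\phi_0)\int\Gamma\,d\mu=h(\phi_0)\sum_{k<m}(2\Psi_k-M)\psi_k=h(\phi_0)\sum_{k<m}\psi_k^2\ge0.$$
The last equality uses $2\Psi_k\psi_k=\Psi_k^2-\Psi_{k-1}^2+\psi_k^2$, with $\Psi_{-1}=0$. This proves (10).

*Step 4: strictness.* Let $l=0$ and $c\ne0$, so that $C_0>0$. If $I_1=MC_0$, then (E1) makes $C_k$ constant. As $c_k$ is monotone, it too is constant, and equals $c_\infty>0$. Since $\Psi_k\ge(k+1)M/m$, we obtain $I_2-MC_0=c_\infty\Gamma(1)\ge c_\infty M>0$. Thus $I_1<I_2$ in either case. ∎

## Appendix F: Long histories (Proposition 1)

The coefficients of $\psi$ and $1/\psi$ are $O(\varrho^k)$ for some $\varrho<1$. Take $N$ large and put
$$s=\lceil\sqrt N\rceil,\qquad L=N-s,\qquad n=\lfloor L/m\rfloor,\qquad G=[1/\psi]_s.$$
Then $G\psi=1+O(\varrho^s)$ uniformly on the unit circle. The polynomials
$$G\,\Psi\Big(1-\frac1n\sum_{j=1}^nz^{jm}\Big)\in\mathcal O_N,\qquad G\Big(\Psi-\frac{\Psi(1)}L\sum_{k=m}^{m+L-1}z^k\Big)\in\mathcal N_N$$
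have MSEs $\sigma^2(1+1/n)\|\Psi\|^2+O(\varrho^s)$ and $\sigma^2(\|\Psi\|^2+\Psi(1)^2/L)+O(\varrho^s)$. These give the upper bounds.

For the lower bounds, let $e$ be optimal in $\mathcal N_N$ or in $\mathcal O_N$, and put $W=e\psi$. Then $MSE(e)=\sigma^2\|W\|^2$ and $[W]_m=\Psi$. The norms $\|W\|$ are bounded in $N$, and hence so are the norms $\|e\|$. It follows that $\sum_{k\ge N+m+s}|W_k|=O(\varrho^s)$.

Since $W(1)=0$, the $N+s$ coefficients with $m\le k<N+m+s$ sum to $-\Psi(1)+O(\varrho^s)$. By the Cauchy–Schwarz inequality, their squares sum to at least $\Psi(1)^2/N+o(1/N)$.

If $e\in\mathcal O_N$, then $W$ vanishes at every $m$-th root of unity, so its coefficients sum to zero in each residue class modulo $m$. In the class of $i\in\{0,\dots,m-1\}$, at most $(N+s)/m+1$ indices lie in the range above, and their coefficients sum to $-\Psi_i+O(\varrho^s)$. Applying Cauchy–Schwarz in each class and adding gives at least $m\|\Psi\|^2/N+o(1/N)$. ∎
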